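# Pricing Diversity in Offline Model Selection: The Effective Sample Size of Determinantal Subselection

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline search often finds more satisfactory models than can be tested online. One remedy is to keep a diverse subset, chosen by the determinant of a kernel matrix. We ask how many independent candidates such a subset is worth. Suppose that $K$ of $J$ uniformly drawn models in $\mathbb R^d$ are kept, with probability proportional to the $\beta$-th power of a Matérn determinant of smoothness $\nu$. When $K$ and $J/K$ grow, we prove that the subset misses the region of improvement at the same exponential rate as
$$\min\{J,\ (1+2\beta\nu/d)K\}$$
independent models. The formula holds for every sequence of exponents $\beta\in[0,\infty]$, so it covers random subselection, the $K$-determinantal point process, and its mode. When $J/K$ stays bounded, a phase transition appears. A positive fraction of the models can be discarded with no loss in the exponent if $2\beta\nu>d$, whereas every positive fraction incurs a loss if $2\beta\nu<d$.

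## 1 Introduction

The model with the best validation score need not perform best after deployment. Komiyama et al. (2022) address this gap in two phases. Offline, they collect $J$ models from a satisfactory region and retain $K$ of them, namely the mode of a $K$-determinantal point process ($K$-DPP; Kulesza & Taskar, 2011). Online, they test the retained models against a baseline.

Their guarantee treats the retained models as independent draws. If a fraction $p$ of the satisfactory region beats the baseline, then $K$ such draws all miss it with probability $(1-p)^K$. The determinant plays no part in that calculation, and the authors leave dependent selection to future work. In this article, we ask for the exchange rate between the two: **how many independent models have the same miss probability as $K$ determinantally selected ones?**

Earlier work suggests a gain but does not give this rate. Dodge et al. (2017) found empirically that DPPs improve on random hyperparameter search, and Belhadji et al. (2020) proved interpolation bounds for continuous $K$-DPPs. The strong Rayleigh property (Borcea et al., 2009) implies that a $K$-DPP misses a set no more often than $K$ independent draws with the same marginals. That bound certifies no gain in the exponent. Jaquard & Keriven (2026) relate the linear statistics of DPPs on random pools to those of continuous DPPs. They also point out that drawing a pool and then a DPP does not, in general, give a determinantal process.

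The closest results come from statistical mechanics. Large deviations and gap probabilities of stationary DPPs were studied by Shirai & Takahashi (2003) and Forrester (2021). For an ordinary $K$-DPP on a continuum, our factor $1+2\nu/d$ is the pressure-to-density ratio of an ideal Fermi gas. That special case can also be derived from eigenvalue asymptotics (Widom, 1963), and the reciprocal exponent appears in the leverage scores of Pauwels et al. (2018). At other temperatures, large deviation principles are known for pairwise Riesz interactions (Hardin et al., 2018) and for projection kernels on complex manifolds (Berman, 2017).

These results cover neither general powers of a Matérn determinant nor selection from a finite random pool. The pool matters because missing the region of improvement is a rare event, which an atypical pool can cause. We make two contributions.

- For large pools, we determine the miss exponent at every temperature (Theorem 1).
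- For pools of size proportional to $K$, we find the smoothness threshold above which subselection can preserve the exponent of the entire pool (Theorem 2).

## 2 Subselection in the two-phase development strategy

Let $\mathcal S\subset\mathbb R^d$ be the compact satisfactory region, $y:\mathcal S\to[0,1]$ the deployed performance, and $y_0$ the baseline. The region of improvement and its relative volume are
$$A=\{x\in\mathcal S:y(x)>y_0\},\qquad p=|A|/|\mathcal S|.$$
We use $|\cdot|$ for the volume of a region and for the cardinality of a finite set.

### 2.1 Offline development phase

For a kernel $\mathcal K$ and a finite set $X$, write $D(X)=\det(\mathcal K(x,x'))_{x,x'\in X}$, with $D(\emptyset)=1$.

**Algorithm 1** Determinantal subselection

1. Draw a pool of $J$ independent uniform points from $\mathcal S$.
2. Return a $K$-subset $X$ of the pool with probability proportional to $D(X)^\beta$. If $\beta=\infty$, return any maximizer of $D$.

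The choice $\beta=0$ gives the independent models analyzed by Komiyama et al. (2022). The choice $\beta=1$ gives the $K$-DPP, and $\beta=\infty$ gives the rule that they implement. General exponents were studied by Mariet et al. (2018).

We define the *effective sample size* $N_{\rm eff}$ by
$$\mathbb P[X\cap A=\emptyset]=(1-p)^{N_{\rm eff}},$$
where the probability covers both steps. Since the pool itself may miss $A$, every subselection rule has $N_{\rm eff}\le J$.

### 2.2 Online development phase

Testing a model $x$ yields an independent Bernoulli reward with mean $y(x)$. A simple use of the $T$ online rounds is enough for our purposes. We test each retained model $\lfloor T/K\rfloor$ times and deploy the model $x^{(T)}$ with the highest empirical mean.

## 3 Theoretical analysis of subselection

We make two assumptions throughout.

**Assumption 1.** (Regular regions) The boundaries of $\mathcal S$ and $A$ have volume zero, and $0<p<1$.

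**Assumption 2.** (Finite smoothness) The kernel is fixed and has the form
$$\mathcal K(x,x')=\int e^{i\omega\cdot(x-x')}g(\omega)\,d\omega,$$
where $g$ is even, continuous and positive. For some $\nu>0$ and some invertible matrix $\mathsf L$, we have $g(\omega)|\mathsf L\omega|^{d+2\nu}\to1$ as $|\omega|\to\infty$.

Assumption 2 holds for the Matérn kernel of smoothness $\nu$, with any variance and any length scales. Set
$$\gamma=1+2\beta\nu/d.$$

### 3.1 Theoretical analysis of large pools

**Theorem 1.** (Effective sample size) Let $K\to\infty$ and $J/K\to\infty$. For any sequence $\beta=\beta_K\in[0,\infty]$,
$$N_{\rm eff}=(1+o(1))\min\{J,\gamma K\}.$$

Appendices B and C contain the proof.

**Remark 1.** (Exchange rate) For fixed finite $\beta$, each retained model is worth $\gamma$ independent ones. The length scales, the shape of $\mathcal S$, and the shape and position of $A$ do not affect this rate.

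**Remark 2.** (Two ways to miss) The pool can avoid $A$, or the subselection can avoid $A$ within a typical pool. The theorem says that no mixture of these events has a smaller exponent. To prove this when $\beta\to\infty$, we must control pools with holes as fine as the spacing of the selected points. Lemma 5 shows that, to leading order, such holes reduce the largest attainable determinant no more than a regular hole of equal volume.

### 3.2 Theoretical analysis of proportional pools

We call subselection *lossless* if $N_{\rm eff}=(1+o(1))J$. A lossless rule matches the exponent of an oracle that knows $A$.

**Theorem 2.** (Threshold for lossless subselection) Fix $\beta\in[0,\infty]$ and let $K\to\infty$.

(a) If $2\beta\nu>d$, there is $c_*>1$ such that subselection is lossless whenever $K\le J\le c_*K$. If $\beta=\infty$, it is lossless for all $J\ge K$.

(b) If $2\beta\nu<d$ and $J/K\to c\in(1,\infty)$, then $\limsup N_{\rm eff}/J<1$.

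Appendix D contains the proof. The constant $c_*$ may depend on $\beta$, the kernel and the regions.

**Remark 3.** (Origin of the threshold) Compare a pool that avoids $A$ with one that has $\varepsilon K$ points in $A$. The second is more likely by a factor of order $1/\varepsilon$ per point. Rejecting those points costs a factor of order $\varepsilon^{2\beta\nu/d}$ per point, and the two effects balance at $2\beta\nu=d$. A similar competition occurs in pinning models (Caravenna & Deuschel, 2008).

**Remark 4.** (Necessity of the hypotheses) Taking $1<c\le\gamma<2$ in part (b) shows that Theorem 1 can fail when $J/K$ is bounded. Conversely, for fixed finite $\beta$, Theorem 1 and a diagonal argument show that $c_*$ cannot be arbitrarily large.

### 3.3 Implication for the choice of K

**Corollary 1.** (Probability of failing to improve) Suppose that $y$ is continuous. In the setting of Theorem 1, let $N=\min\{J,\gamma K\}$ and assume $KN=o(T)$. Then
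$$\mathbb P[y(x^{(T)})\le y_0]=(1-p)^{(1+o(1))N}.$$

Appendix E contains the proof.

For independent models, the analysis of Komiyama et al. (2022) suggests taking $K$ of order $\sqrt T$, which gives a failure exponent of that order. The mode is not subject to this trade-off. If $J\to\infty$ and $J=o(T)$, then any $K\to\infty$ with $K=o(\min\{J,T/J\})$ achieves failure probability $(1-p)^{(1+o(1))J}$. No procedure that deploys a member of the pool has a better exponent.

## 4 Examples

### 4.1 An elementary check

Let $\mathcal S=[0,1]$, $A=(t,1]$ with $t=1-p$, and $\mathcal K(x,x')=e^{-|x-x'|}$, so that $\gamma=1+\beta$. Then $D(X)=\prod_i(1-e^{-2\delta_i})$, where the $\delta_i$ are the $K-1$ gaps. Contracting the configuration by $t$ multiplies the $i$-th factor by a number between $t$ and $te^{2\delta_i}$. If the points have joint density proportional to $D^\beta$, which corresponds to an infinite pool, it follows that
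$$t^{K+\beta(K-1)}\le\mathbb P[X\cap A=\emptyset]\le e^{2\beta}\,t^{K+\beta(K-1)}.$$
This agrees with Theorem 1.

### 4.2 The Matérn 5/2 kernel

Komiyama et al. (2022) use $\nu=5/2$ with 2, 5 and 7 hyperparameters. In those dimensions, our results for $\beta=1$ read as follows.

| Dimension | Exchange rate $\gamma$ | Lossless for $J/K$ near 1? |
|---|---|---|
| 2 | $7/2$ | Yes |
| 5 | $2$ | Critical case, not decided here |
| 7 | $12/7$ | No |

The advantage of sampling from the $K$-DPP fades with dimension, while its mode remains lossless in every fixed dimension. These are asymptotic statements, and they do not predict performance at the small $K$ used in those experiments.

## 5 Conclusion

Determinantal subselection from a large pool is worth $\min\{J,\gamma K\}$ independent models. For proportional pools, $\gamma=2$ separates the rules that can discard a positive fraction of models without loss from those that cannot.

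The critical case $\gamma=2$ and the exact exponent for general bounded $J/K$ remain open. Our analysis also assumes an independent pool and a fixed kernel. Adaptive pools and learned kernels would need further arguments.

## A Determinant estimates

Put $a=2\nu/d$ and $s=d+2\nu$, so that $\gamma=1+a\beta$. Let $u$ be the uniform law on $\mathcal S$. An affine change of coordinates and a constant rescaling of $\mathcal K$ do not affect the problem. We may therefore assume that $\mathcal S\subset Q=[0,1]^d$ and $g(\omega)|\omega|^s\to1$.

The ratio $v(x\mid X)=D(X\cup\{x\})/D(X)$ is a Gaussian conditional variance, so it decreases as $X$ grows. This gives Fischer's inequality for disjoint sets:
$$D(X\cup Y)\le D(X)D(Y).\tag{1}$$

For $m\ge1$, let $D_m$ be the determinant associated with the spectral density $f_m(\omega)=(m^2+|\omega|^2)^{-s/2}$. Then
$$D_m(X)=m^{-2\nu|X|}D_1(mX).\tag{2}$$
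Let $k(x-x')$ be the kernel of $f_1$, with conditional variance $v_1$. The function $k$ is continuous, and it is $O(|x|^{-d-1})$ because all derivatives of $f_1$ are integrable.

Fix a smooth even function $\phi$, supported in the open unit ball, with $\phi(0)=1$ and nonnegative spectral density $\psi$. A normalized self-convolution of a radial bump has these properties.

**Lemma 1.** (Uniform comparison) For each $\varepsilon>0$ there is $C_\varepsilon>0$ such that, for all finite $X\subset Q$ and all $m\ge1$,
$$|\log D(X)-\log D_m(X)|\le\varepsilon|X|+C_\varepsilon m^d.\tag{3}$$
If $X$ consists of groups $X_1,\dots,X_M$ at mutual distances at least $r>0$, then
$$\log D(X)\ge\sum_j\log D(X_j)-\varepsilon|X|-C_{\varepsilon,r,M}.\tag{4}$$

*Proof.* Let $n=|X|$ and $e_\omega=(e^{i\omega\cdot x})_{x\in X}$. A positive spectral density $f$ has Gram matrix $\Gamma=\int e_\omega e_\omega^*f(\omega)\,d\omega$. We use the Fourier leverage function $\lambda_f(\omega)=f(\omega)e_\omega^*\Gamma^{-1}e_\omega$ (cf. Avron et al., 2017), which satisfies $\int\lambda_f=n$.

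Choose a smooth compactly supported function $\chi(x)=\int e^{i\xi\cdot x}\hat\chi(\xi)\,d\xi$ equal to 1 on $Q$. Then $e_\omega=\int\hat\chi(\xi)e_{\omega+\xi}\,d\xi$. Applying Cauchy–Schwarz in the identity $e_\omega^*\Gamma^{-1}e_\omega=\sup_w|w^*e_\omega|^2/(w^*\Gamma w)$ gives
$$\lambda_f(\omega)\le\int|\hat\chi(\xi)|^2\frac{f(\omega)}{f(\omega+\xi)}\,d\xi.$$
Since $f_m(\omega)/f_m(\omega+\xi)\le(1+|\xi|)^s$, we have $\lambda_{f_m}\le C$ uniformly in $m$ and $X$. The same holds for densities bounded above and below by fixed multiples of $f_1$.

Along a path of densities $g_t$,
$$\partial_t\log\det\Gamma_t=\int(\partial_t\log g_t)\,\lambda_{g_t}.$$
Suppose that $f$ is continuous and positive with $f/f_1\to1$, and take the linear path from $f_1$ to $f$. Its logarithmic derivative is bounded, and is at most $\varepsilon$ in absolute value outside a fixed ball. Hence the two log determinants differ by at most $\varepsilon n+O_\varepsilon(1)$.

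This applies to $g$. It also applies to the spectral density of $k(x)\phi(x/r)$, which is the convolution of $f_1$ with $r^d\psi(r\,\cdot)$ and is asymptotic to $f_1$ by dominated convergence. The determinant of that kernel factors over the groups, which proves (4).

Next, $|\partial_m\log f_m|=sm/(m^2+|\omega|^2)$. Splitting the integral at $|\omega|=\Lambda=(nm^2)^{1/(d+2)}$ gives
$$|\partial_m\log D_m(X)|\le C\left(\frac{\Lambda^d}{m}+\frac{nm}{\Lambda^2}\right)=\frac{2C}{m}(nm^2)^{d/(d+2)}.$$
Integrating, $|\log D_m-\log D_1|\le C'n^{d/(d+2)}(m^d)^{2/(d+2)}$. Young's inequality now gives (3). □

**Lemma 2.** (Size of determinants) There are constants $C_1,c_0>0$ with the following properties.

(i) For nonempty $X\subset Q$, we have $D(X)\le(C_1|X|^{-a})^{|X|}$.

(ii) Let $0<r\le1$. If $\operatorname{dist}(x,X)\ge r$, then $v(x\mid X)\ge c_0r^{2\nu}$. The Gram matrix of an $r$-separated set is at least $c_0r^{2\nu}I$. Both statements hold throughout $\mathbb R^d$, for $\mathcal K$ and for $k$.

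*Proof.* For (i), use (3) with $m^d=|X|$, together with $D_m(X)\le(k(0)m^{-2\nu})^{|X|}$.

Part (ii) is standard (cf. Wendland, 2005, Chapter 12). The spectral density of $\phi(\cdot/r)$ satisfies
$$r^d\psi(r\omega)\le Cr^d(1+r^2|\omega|^2)^{-s/2}\le Cr^{-2\nu}f_1(\omega).$$
Thus both Gram matrices dominate $c_0r^{2\nu}$ times that of $\phi(\cdot/r)$. In the latter matrix, a point at distance at least $r$ from all others forms a diagonal block equal to 1. Finally, a conditional variance is the minimum of the quadratic form over vectors whose coefficient at that point is 1. □

## B Proof of Theorem 1 for bounded exponents

By passing to subsequences, it suffices to prove Theorem 1 when $\beta_K$ converges in $[0,\infty]$. This appendix treats finite limits. We first fix $\beta\in[0,\infty)$ and define
$$\Phi(z,B)=\log\sum_{n\ge0}\frac{z^n}{n!}\int_{B^n}D(x_1,\dots,x_n)^\beta\,dx.$$

**Lemma 3.** (Pressure) There is $\sigma=\sigma(\beta)\in(0,\infty)$ such that $\Phi(\rho^\gamma,B)/\rho\to\sigma|B|$ as $\rho\to\infty$, for every $B\subset Q$ whose boundary has volume zero.

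*Proof.* Define $\Phi_1$ in the same way from $D_1$, on bounded subsets of $\mathbb R^d$. Both functions are finite, nonnegative and increasing. By (1), they are subadditive in the set.

We use the usual thermodynamic limit argument (Ruelle, 1969). Covering a large cube by translates of a fixed cube shows that $L^{-d}\Phi_1(z,[0,L]^d)$ converges to its infimum over $L$, which we call $\pi(z)$.

Given $\varepsilon>0$, set $\theta=\varepsilon/C_\varepsilon$ and $m^d=\theta\rho$. For a cube $R\subset Q$, equations (2) and (3) and a change of variables give
$$\Phi(e^{-\beta\varepsilon}\rho^\gamma,R)-\beta\varepsilon\rho\le\Phi_1(\theta^{-\gamma},mR)\le\Phi(e^{\beta\varepsilon}\rho^\gamma,R)+\beta\varepsilon\rho.$$
Let $L_+$ and $L_-$ be the upper and lower limits of $\Phi(\rho^\gamma,R)/\rho$. Then
$$e^{-\beta\varepsilon/\gamma}L_+-\beta\varepsilon\le\theta\pi(\theta^{-\gamma})|R|\le e^{\beta\varepsilon/\gamma}L_-+\beta\varepsilon.$$
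Hence $L_+$ is finite. Letting $\varepsilon\to0$ shows that $L_+=L_-=\sigma|R|$, with $\sigma$ independent of $R$.

For general $B$, a cover by grid cubes gives the upper bound. For the lower bound, take finitely many disjoint closed cubes $R_j\subset B$ that nearly exhaust its volume. By (4),
$$\Phi(z,B)\ge\sum_j\Phi(e^{-\beta\varepsilon}z,R_j)-O(1),$$
and we let $\rho\to\infty$ and then $\varepsilon\to0$.

To prove $\sigma>0$, divide $Q$ into $n$ equal cubes and place one point in the concentric half-size cube of each. By Lemma 2(ii), these configurations contribute at least $(c(\rho/n)^\gamma)^n$ to $e^{\Phi(\rho^\gamma,Q)}$, with $c>0$ fixed. This exceeds $e^n$ when $\rho$ is a large constant multiple of $n$. □

For the random pool, let
$$Z_n(B)=\sum_{X\subset\text{pool}\cap B,\ |X|=n}D(X)^\beta.$$
The conditional miss probability is $Z_K(\mathcal S\setminus A)/Z_K(\mathcal S)$.

We call a sequence of events *overwhelming* if, for every $M$, the failure probability is eventually below $e^{-MK}$. Random variables *converge overwhelmingly* if they lie in each neighborhood of their limit with overwhelming probability.

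**Lemma 4.** (Concentration over the pool) Let $B$ be $\mathcal S$ or $\mathcal S\setminus A$, and put $b_n=(|\mathcal S|K^\gamma/J)^nZ_n(B)$. If $K\to\infty$ and $J/K\to\infty$, then, overwhelmingly,
$$K^{-1}\log b_K\to\gamma\log(e\sigma|B|/\gamma).$$

*Proof.* For $t>0$, set $G(t)=\log\sum_nb_nt^n$ and $\Pi(t)=\sigma|B|t^{1/\gamma}$.

**Expectation.** The series for $\mathbb Ee^{G(t)}$ is that for $e^{\Phi(tK^\gamma,B)}$, with its $n$-th term multiplied by $J(J-1)\cdots(J-n+1)/J^n\le1$. In the latter series, the terms with $n>CK$ sum to at most $2^{-CK}e^{\Phi(2tK^\gamma,B)}$. By Lemma 3, this is at most 1 for a large constant $C$, so the other terms carry at least half of the sum. For $n\le CK$, the multiplier is at least $(1-CK/J)^{CK}=e^{-o(K)}$. Therefore
$$K^{-1}\log\mathbb Ee^{G(t)}\to\Pi(t).\tag{5}$$

**Concentration.** Set $m^d=\varepsilon K/C_\varepsilon$, and define $G_m$ using $D_m$ in place of $D$. By (3),
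$$G(e^{-\beta\varepsilon}t)-\beta\varepsilon K\le G_m(t)\le G(e^{\beta\varepsilon}t)+\beta\varepsilon K.\tag{6}$$
By (1), adding one pool point multiplies $e^{G_m(t)}$ by a factor between 1 and
$$1+t|\mathcal S|K^\gamma J^{-1}(k(0)m^{-2\nu})^\beta=1+O(K/J).$$
Changing one point thus changes $G_m(t)$ by $O(K/J)$.

For a function $H$ of independent variables with coordinate oscillations $c_i$, the bounded differences inequality states that $\log\mathbb Ee^{\lambda(H-\mathbb EH)}\le\lambda^2\sum_ic_i^2/8$ for all real $\lambda$ (McDiarmid, 1989). Here $\sum_ic_i^2=O(K^2/J)$. Taking $\lambda=1$ and using Jensen's inequality shows that $\log\mathbb Ee^{G_m}-\mathbb EG_m=o(K)$. Optimizing $\lambda$ then shows that
$$|G_m(t)-\log\mathbb Ee^{G_m(t)}|\le\varepsilon K$$
except with probability $e^{-\Omega(J)}$. By (5) and (6), overwhelmingly,
$$\Pi(e^{-2\beta\varepsilon}t)-(2\beta+2)\varepsilon\le G(t)/K\le\Pi(e^{2\beta\varepsilon}t)+(2\beta+2)\varepsilon.$$
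Hence $G(t)/K\to\Pi(t)$ overwhelmingly for each $t$.

**Extraction of the coefficient.** Choose $t_*$ with $\Pi(t_*)=\gamma$. The claimed limit equals $\Pi(t_*)-\log t_*$, and $b_K\le e^{G(t_*)}t_*^{-K}$ gives the upper bound.

For the lower bound, fix $0<\eta<1/2$ and choose $t$ with $t\Pi'(t)=1+\eta$. For $h>0$, the terms of $e^{G(t)}$ with $n<K$, and those with $n>(1+2\eta)K$, sum to at most
$$e^{hK+G(te^{-h})}\quad\text{and}\quad e^{-h(1+2\eta)K+G(te^h)},$$
respectively. For small fixed $h$, both are exponentially smaller than $e^{G(t)}$ with overwhelming probability. Some $n\in[K,(1+2\eta)K]$ then has $b_nt^n\ge e^{G(t)}/(4K)$.

By (1), $b_n\le b_Kb_{n-K}$. Also $b_{n-K}\le\eta^{-2\eta K}e^{G(\eta)}$. Thus, overwhelmingly,
$$K^{-1}\log b_K\ge\Pi(t)-\log t-2\eta|\log t|-2\eta\log(1/\eta)-\Pi(\eta)-\eta.$$
As $\eta\to0$, we have $t\to t_*$, and the right side tends to the claimed limit. □

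*Proof of Theorem 1 when $\beta_K\to\beta<\infty$.* Define
$$U(\beta,B)=\binom JK^{-1}\sum_{X\subset\text{pool}\cap B,\ |X|=K}\left(\frac{D(X)}{(C_1K^{-a})^K}\right)^\beta.$$
This is nonincreasing in $\beta$ by Lemma 2(i). Since $\binom JK=(eJ/K)^Ke^{o(K)}$, Lemma 4 gives, for each fixed $\beta$,
$$K^{-1}\log U(\beta,B)\to\kappa(\beta)+(1+a\beta)\log u(B)\tag{7}$$
overwhelmingly. Here $\kappa$ is finite and independent of $B$. It is convex by Hölder's inequality, hence continuous on $(0,\infty)$. Moreover, $\kappa\le0$ and $\kappa(0)=0$.

For continuity at zero, take $K$ independent uniform points. Let $r_i$ be the distance from the $i$-th point to its predecessors, capped at 1. We have $\mathbb P[Kr_i^d\le t]\le Ct$ for $t<1$, so Lemma 2(ii) gives $\mathbb E\log D\ge-aK\log K-O(K)$. Jensen's inequality yields $\mathbb E[-\log U(\beta,\mathcal S)]\le C'\beta K$. Markov's inequality and (7) then give $\kappa(\beta)\ge-2C'\beta$.

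By monotonicity and continuity, (7) remains valid with $\beta_K$ on the left. The conditional miss probability is $U(\beta_K,\mathcal S\setminus A)/U(\beta_K,\mathcal S)$. Its logarithm divided by $K$ therefore converges overwhelmingly to $(1+a\beta)\log(1-p)$. Since it is at most 1, its expectation has the same exponent. Finally, $\gamma K<J$ for large $K$. □

## C Proof of Theorem 1 for unbounded exponents

Let $D^*(B_0)$ be the largest determinant of $K$ points in a compact set $B_0$. The next lemma moves an optimal configuration into an arbitrary set, which may depend on $K$. Its averaging step follows the proof of Shearer's entropy inequality (Chung et al., 1986).

**Lemma 5.** (Relocation) Fix a compact $B_0\subset Q$ of positive volume, and fix $\varepsilon,b\in(0,1)$. There is $\delta>0$ such that the following holds for all large $K$. Every Borel set $B\subset Q$ with $|B|\ge b$ contains points $x_1,\dots,x_K$ for which
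$$D(x_1',\dots,x_K')\ge D^*(B_0)\left(e^{-\varepsilon}|B|/|B_0|\right)^{aK}\tag{8}$$
whenever $x_i'\in Q$ and $|x_i'-x_i|\le\delta K^{-1/d}$ for all $i$.

*Proof.* We prove (8) with $e^{-6\varepsilon K}$ in place of $e^{-a\varepsilon K}$, which suffices after renaming $\varepsilon$. All estimates below are uniform in $B$. Set
$$\theta=b\varepsilon/C_\varepsilon,\qquad m^d=\theta K,\qquad(m')^d=m^d|B_0|/|B|.$$
Both $mB_0$ and $m'B$ have volume $V=\theta|B_0|K$. Let $Y=\{y_1,\dots,y_K\}$ maximize $D_1$ in $mB_0$. By (2) and (3), for every $K$-set $X'\subset Q$,
$$\log D^*(B_0)\le\log D_1(Y)-2\nu K\log m+2\varepsilon K,$$
$$\log D(X')\ge\log D_1(m'X')-2\nu K\log m'-2\varepsilon K.$$
Note that $2\nu\log(m/m')=a\log(|B|/|B_0|)$. It is therefore enough to find a fixed $\delta'>0$ and $K$ points in $m'B$ such that every $\delta'$-perturbation of them satisfies
$$\log D_1\ge\log D_1(Y)-2\varepsilon K.\tag{9}$$
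We can then take $\delta=\delta'(b/\theta)^{1/d}$.

**Separation.** Choose $r_0\le1$ so that a ball of radius $r_0$ has volume at most $\theta|B_0|/2$. Then $K$ such balls cannot cover a set of volume $V$, so some point of $mB_0$ is at distance at least $r_0$ from $Y$. Exchanging it with $y_i$ cannot increase the determinant. By Lemma 2(ii),
$$c_0r_0^{2\nu}\le v_1(y_i\mid Y\setminus\{y_i\})\le2\bigl(k(0)-k(y_i-y_j)\bigr)\qquad(j\ne i).$$
Thus $Y$ is $r$-separated for some $r\in(0,r_0]$ independent of $K$. The numbers $h_i=\log v_1(y_i\mid y_1,\dots,y_{i-1})$ are uniformly bounded, and their sum is $\log D_1(Y)$.

**Cutting.** Tile $\mathbb R^d$ by cubes of side $L=K^{1/(2d)}$ with centers $c_j$. Only $O(\sqrt K)$ tiles meet $m'Q$. Let $B_j$ be the part of $m'B$ in tile $j$ at distance at least $\sqrt L$ from the boundary of that tile. Then $\sum_j|B_j|=V-o(K)$. Let $W$ be the $L\sqrt d$-neighborhood of $mB_0$. Since $B_0$ is compact and $L/m\to0$, we have $|W|=V+o(K)$.

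Draw independent uniform points $\xi_j\in W$, and set
$$X_j=(Y-\xi_j+c_j)\cap B_j.$$
Since $y_i+c_j-B_j\subset W$, the translate of $y_i$ lands in $B_j$ with probability exactly $|B_j|/|W|$. Let $H_j$ be the sum of the $h_i$ over the points that land there. Conditioning on fewer points increases variance, so $\log D_1(X_j)\ge H_j$. Furthermore,
$$\mathbb E\sum_j|X_j|=K+o(K),\qquad\mathbb E\sum_jH_j=\log D_1(Y)+o(K).$$
By separation, each summand is $O(\sqrt K)$, so both sums have variance $O(K^{3/2})$. Chebyshev's inequality provides a realization in which both are within $o(K)$ of their means.

**Pasting.** The union of the $X_j$ is $r$-separated for large $K$. Its Gram matrix and the block diagonal part of that matrix are both at least $c_0r^{2\nu}I$. By the decay of $k$, the entries joining different tiles have absolute row sums $o(1)$, and hence operator norm $o(1)$. Therefore
$$\log D_1\Bigl(\bigcup_jX_j\Bigr)\ge\log D_1(Y)-o(K).$$
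Delete or add $o(K)$ points to obtain exactly $K$. Each added point can be chosen in $m'B$ at distance at least $r_0$ from the current set. Each operation preserves separation and lowers the log determinant by at most a constant.

Finally, move each point by at most $\delta'\le r/4$. By separation and the continuity and decay of $k$, the change in the Gram matrix has absolute row sums tending to zero with $\delta'$, uniformly in $K$. The smallest eigenvalue is bounded below, so a small fixed $\delta'$ costs at most $\varepsilon K$ in the log determinant. This proves (9). □

*Proof of Theorem 1 when $\beta_K\to\infty$.* We allow $\beta_K=\infty$. Put $\ell=-\log(1-p)$ and $N'=\min\{J,a\beta K\}$. Then $N'\sim\min\{J,\gamma K\}$ and $K=o(N')$.

Fix a small $\varepsilon>0$ and set $b=|\mathcal S\setminus A|/2$. Choose $\delta$ so that Lemma 5 applies both to $B_0=\mathcal S$ and to $B_0=\overline{\mathcal S\setminus A}$. Choose $0<\eta<1/2$ so small that
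$$\eta^{-\eta}(x+2\eta)\le e^\varepsilon\max\{x,1-p\}\qquad(0\le x\le1).\tag{10}$$

A *cell* is a half-open grid cube of diameter $\delta K^{-1/d}$ contained in $\mathcal S$. There are $O(K)$ cells, each of probability $h\asymp1/K$, and their union has probability $1-o(1)$. Call a cell *rich* if it contains at least $\eta hJ$ pool points.

Let $B$ be a union of rich cells with $|B|\ge b$. The points given by Lemma 5 lie in distinct cells, since otherwise a permitted perturbation would have determinant zero. Hence at least $(\eta hJ)^K$ subsets of the pool in $B$ satisfy (8). The total number of $K$-subsets is
$$\binom JK\le(eJ/K)^K=e^{O(K)}(\eta hJ)^K.\tag{11}$$

**Upper bound on the miss probability.** Let $B$ be the union of all rich cells, and put $\tau=\min\{\ell,-\log u(B)\}$. If $\tau<\ell-\varepsilon$, apply (8) and (11) with $B_0=\overline{\mathcal S\setminus A}$. The conditional miss probability is then at most
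$$\exp\{O(K)-a\beta K(\ell-\tau-\varepsilon)\},$$
and it is zero if $\beta=\infty$. For other values of $\tau$, we bound it by 1.

Now fix a possible value of $B$, and let $E$ be the union of the remaining cells. This value occurs only if the number $n_E$ of pool points in $E$ is at most $\eta J$. By Markov's inequality for $\eta^{n_E}$ and (10), its probability is at most
$$\eta^{-\eta J}\bigl(1-u(E)+\eta u(E)\bigr)^J\le\bigl[\eta^{-\eta}(u(B)+2\eta)\bigr]^J\le e^{-J(\tau-\varepsilon)}$$
for large $K$. It is also at most 1.

There are $e^{O(K)}$ possible values of $B$, and $(\tau-\varepsilon)_++(\ell-\tau-\varepsilon)_+\ge\ell-2\varepsilon$. Summing gives
$$\mathbb P[X\cap A=\emptyset]\le\exp\{O(K)-N'(\ell-2\varepsilon)\}.$$

**Lower bound on the miss probability.** The bound $e^{-\ell J}$ always holds, so assume $a\beta K<J$. Since $hJ\to\infty$, each cell is rich with probability tending to 1. By Markov's inequality, with probability tending to 1, the union $B$ of rich cells contained in $\mathcal S\setminus A$ satisfies $u(B)\ge e^{-\varepsilon}(1-p)$ and $|B|\ge b$. On that event, (8) and (11) with $B_0=\mathcal S$ show that the conditional miss probability is at least
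$$\exp\{-O(K)-a\beta K(\ell+2\varepsilon)\}.$$

In both bounds, take logarithms, divide by $N'$, let $K\to\infty$, and then let $\varepsilon\to0$. □

## D Proof of Theorem 2

Write $Z_i=Z_i(\mathcal S\setminus A)$.

*Proof of part (a).* For $0<r_A\le1$, let
$$A'=\{x\in A:\operatorname{dist}(x,\mathcal S\setminus A)\ge r_A\},\qquad p'=u(A').$$
By Assumption 1, $p'\to p$ as $r_A\to0$. It suffices to prove that, for large $K$,
$$\mathbb P[X\cap A=\emptyset]\le2(1-p')^J,\tag{12}$$
with $c_*$ independent of $r_A$.

First let $\beta=\infty$. Every $K$-set $X$ has a point $x$ with $v(x\mid X\setminus\{x\})\le D(X)^{1/K}\le C_1K^{-a}$. If $X$ avoids $A$, then for large $K$, Lemma 2(ii) shows that replacing this point by any point of $A'$ increases the determinant. The mode can therefore miss $A$ only if the pool misses $A'$, which proves (12).

Now let $1<a\beta<\infty$ and $J\le(1+\alpha)K$, where $\alpha\le1/2$ will be chosen below. Set $C_2=4^aC_1$. For any finite $X\subset Q$, let $X^+$ consist of its points with $v(x\mid X\setminus\{x\})>C_2K^{-a}$. If $X^+$ is nonempty, the chain rule gives $D(X^+)>(C_2K^{-a})^{|X^+|}$. Lemma 2(i) then implies $|X^+|<K/4$.

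Consequently, a set of size $i\ge K/2$ has at least $K/4$ points with conditional variance at most $C_2K^{-a}$. Counting the deletions of those points gives
$$(K/4)Z_i\le(J-i+1)(C_2K^{-a})^\beta Z_{i-1}.$$
In particular,
$$Z_i\le8\alpha(C_2K^{-a})^\beta Z_{i-1}\qquad(2K-J<i\le K).\tag{13}$$

List the pool points in $A'$ as $y_1,\dots,y_n$, in the order drawn, and set
$$r_i=\min\{r_A,\ \min_{j<i}|y_i-y_j|\}.$$
If $n>J-K$, a miss is impossible. Otherwise, for every $I\subset\{1,\dots,n\}$, Lemma 2(ii) gives
$$Z_K(\mathcal S)\ge Z_{K-|I|}\prod_{i\in I}(c_0r_i^{2\nu})^\beta.$$
We combine this with (13) and optimize over $I$. In either case, the conditional miss probability is at most $\prod_iF(r_i)$, where
$$F(r)=\min\{1,\ 8\alpha(C_2/c_0)^\beta(Kr^d)^{-a\beta}\}.$$

Because $a\beta>1$,
$$|\mathcal S|^{-1}\int_{\mathbb R^d}F(|x|)\,dx=C\alpha^{1/(a\beta)}/K.$$
Choose $\alpha$, independently of $r_A$, so that this is at most $\zeta/K$, where $\zeta=(1-p)/4$. For large $K$, we also have $F(r_A)\le\zeta/K$. Since
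$$F(r_i)\le F(r_A)+\sum_{j<i}F(|y_i-y_j|),$$
integration in the order $y_n,\dots,y_1$ gives $\int_{(A')^n}\prod_iF(r_i)\,du^{\otimes n}\le n!(\zeta/K)^n$. Therefore
$$\mathbb P[X\cap A=\emptyset]\le\sum_n\binom Jn(1-p')^{J-n}n!\left(\frac\zeta K\right)^n\le(1-p')^J\sum_{n\ge0}\left(\frac{J\zeta}{K(1-p)}\right)^n.$$
The last ratio is at most $3/8$. This proves (12) with $c_*=1+\alpha$. □

*Proof of part (b).* Let $n=\lfloor\varepsilon K\rfloor$, where $0<\varepsilon\le\min\{(c-1)/4,1/e\}$. The constants below do not depend on $\varepsilon$. The pool has exactly $n$ points in $A$ with probability
$$\binom Jnp^n(1-p)^{J-n}\ge(pK/n)^n(1-p)^J.\tag{14}$$
Condition on this event. The other points are independent and uniform in $\mathcal S\setminus A$. The expected number of them that have another within distance $rK^{-1/d}$ is at most $Cr^dK$. For a small fixed $r\le1$, Markov's inequality shows that, with probability at least $1/2$, they contain an $rK^{-1/d}$-separated set of size at least $K+(c-1)K/4$.

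On that event, any set of fewer than $K$ pool points outside $A$ can be extended in at least $(c-1)K/4$ ways by a pool point outside $A$ at distance at least $rK^{-1/d}/2$ from it. Indeed, each of its points excludes at most one member of the separated set. By Lemma 2(ii), for $1\le i\le K$,
$$iZ_i\ge\frac{(c-1)K}{4}\bigl(c_0(r/2)^{2\nu}K^{-a}\bigr)^\beta Z_{i-1}.$$
Thus $Z_{K-j}\le(CK^{a\beta})^jZ_K$. Using (1) and Lemma 2(i),
$$\frac{Z_K(\mathcal S)}{Z_K}\le1+\sum_{j=1}^n\binom nj(C')^j(K/j)^{a\beta j}\le(1+C')^n(K/n)^{a\beta n}.$$
The last step uses that $(K/j)^j$ increases for $j\le K/e$. Together with (14), this gives
$$\mathbb P[X\cap A=\emptyset]\ge\frac12(1-p)^J\left[\frac{p}{1+C'}\left(\frac Kn\right)^{1-a\beta}\right]^n.$$
Since $a\beta<1$, the bracket is at least 2 for a small fixed $\varepsilon$. Hence $N_{\rm eff}\le J-\Omega(K)$. □

## E Proof of Corollary 1

A miss forces failure, so Theorem 1 gives the lower bound on the failure probability.

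For the upper bound, let $A_\Delta=\{x\in\mathcal S:y(x)>y_0+\Delta\}$. Its boundary lies in $\partial\mathcal S\cup\{y=y_0+\Delta\}$, which has volume zero for all but countably many $\Delta$. Also, $u(A_\Delta)\to p$ as $\Delta\downarrow0$.

Suppose that $X$ contains a model in $A_\Delta$. Failure then requires that this model be underestimated by at least $\Delta/2$, or that a model with $y\le y_0$ be overestimated by at least $\Delta/2$. For small admissible $\Delta$, Theorem 1 and Hoeffding's inequality give
$$\mathbb P[y(x^{(T)})\le y_0]\le(1-u(A_\Delta))^{(1+o(1))N}+K\exp\bigl(-\lfloor T/K\rfloor\Delta^2/2\bigr).$$
Since $T/(KN)\to\infty$ and $N\ge K$, the second term is negligible. Letting $\Delta\downarrow0$ completes the proof. □
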